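\documentclass[runningheads]{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[english]{babel}
\newcommand{\sO}{\widetilde O}
\newcommand{\Id}{{\bf I}}
\newcommand{\rk}{\mathop{\rm rank}}
\newcommand{\df}{\mathop{\rm def}\nolimits}
\newcommand{\K}{{\cal K}}

\begin{document}
\title{LDU factorization of structured matrices\\ in softly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{LDU factorization of structured matrices}
\institute{}
\maketitle

\begin{abstract}
Malaschonok's LDU algorithm factors an arbitrary matrix at the cost of matrix multiplication. Much faster elimination is known for matrices of small displacement rank, but it needs nonzero leading minors, and the random preconditioning that provides them destroys the factorization. We give a deterministic algorithm that computes the LDU (generalized Bruhat) factorization of an $n\times n$ matrix of displacement rank $\alpha$ in $\sO(\alpha^{\omega-1}n)$ operations over any field, with no assumption on its rank or minors. Each displacement operator is either diagonal, all nodes being distinct, or an order-preserving shift with at most $\alpha$ chains. This covers Toeplitz-like, Hankel-like, Vandermonde-like and Cauchy-like matrices, and block Toeplitz and block Hankel matrices. The factor $D$, and hence the rank profile matrix, is obtained explicitly. The triangular factors and their inverses are obtained as products that can be applied to a vector in $\sO(\alpha n)$ operations. All leading principal minors and, for Hermitian matrices, the inertias of all leading principal submatrices follow at the same cost.
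\end{abstract}

\section*{Introduction}

Every square matrix over a field is the product of an invertible lower triangular matrix, a matrix with at most one nonzero element in each row and column, and an invertible upper triangular matrix. This generalized Bruhat decomposition replaces the LU decomposition when leading minors vanish. The nonzero positions of the middle factor form the rank profile matrix, which gives the rank of every leading submatrix \cite{DPS}. Malaschonok computed the decomposition by a recursion on four blocks with no search for pivots, first over fields \cite{LEU} and then in fraction-free form over commutative domains \cite{LDU}. Both algorithms cost $O(n^\omega)$ operations, as matrix multiplication does.

Many matrices of exact computation, such as Toeplitz, Hankel, Sylvester, B\'ezout, Vandermonde and Cauchy matrices, depend on few parameters. Their common feature is a small displacement rank $\alpha$ \cite{KKM}. Morf \cite{Morf} and Bitmead and Anderson \cite{BA} showed that recursive elimination can exploit such structure. The best known cost is $\sO(\alpha^{\omega-1}n)$ \cite{BJS,BJMS}, where $\sO$ hides logarithmic factors. This method needs nonzero leading minors. They are obtained by multiplying by random matrices \cite{Kal,Pan}, and the rank profile matrix is lost in the process.

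Several methods work without preconditioning. Elimination with pivoting costs $O(\alpha n^2)$ for Cauchy-like matrices \cite{GKO}. For Toeplitz, Hankel and block Hankel matrices proper, vanishing minors are governed by Pad\'e approximation and are handled by the fast Euclidean algorithm and its extensions \cite{BGY,BL}. Khichane and Neiger \cite{KN} recently used polynomial approximation to solve structured systems and find nullspaces deterministically in $\sO(\alpha^{\omega-1}n)$ operations. For the rank profile matrix of a general Toeplitz-like or Cauchy-like matrix we know of no earlier subquadratic algorithm, even a randomized one.

We compute the whole factorization deterministically in $\sO(\alpha^{\omega-1}n)$ operations, for the diagonal and shift operators defined in Section 2. Two obstacles have to be removed. First, four recursive calls of half size lead to quadratic cost even when each step is linear. We prove that for a Cauchy-like matrix the calls on one antidiagonal \emph{share} the displacement rank of the input (Theorem~\ref{th:share}). Second, selecting the pivot columns of a Toeplitz-like matrix could destroy its structure. We prove that these columns form few runs (Theorem~\ref{th:runs}).

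The four-block scheme comes from \cite{LEU,LDU}. The calculus of generators and the passage to Cauchy form are standard \cite{Pan90,Pan}. Splitting a factorization along a set of independent columns was used for dense matrices by Eberly \cite{Eb}; see \cite{ET} for recent parallel Bruhat algorithms. For quasiseparable matrices, a restriction on the positions of the pivots was exploited in \cite{PS}.

\section{Initial statement of the problem}

Let $R$ be a commutative domain with field of quotients $F$, and let $A\in R^{n\times n}$ have rank $r$. The problem posed in \cite{LDU} is to find nonsingular matrices $L,U,M,W\in R^{n\times n}$, with $L$ lower and $U$ upper triangular, such that
\begin{equation}\label{eq:ldu}
A=LDU,\qquad L\widehat DM=\Id,\qquad W\widehat DU=\Id .
\end{equation}
The matrix $D$ is a weighted truncated permutation: it has at most one nonzero element in each row and column. These elements are $(det_{k-1}det_k)^{-1}$ for $k=1,\dots,r$, where $det_0=1$ and the $det_k$ are nested nonzero minors of $A$. Further, $\widehat D=det_r^{-1}(D+\bar D)$, where $\bar D$ has a unit block at the intersection of the zero rows and zero columns of $D$, and zeros elsewhere.

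We want to solve this problem for a structured matrix in time nearly linear in $n$. The matrix $D$ can be written down in that time. The other four matrices are dense, so they must be returned in a compact form.

We count arithmetic operations and zero tests in $F$, and operations on indices. We assume that $n\times n$ matrices can be multiplied in $O(n^\omega)$ operations, with $2<\omega\le3$.

We also assume that a list of $2n$ distinct elements of $F$ is given. If $F$ is smaller, we start from the list of all its elements and pass to an extension. The map $x\mapsto x^2+x$ on a finite field is not injective, so it misses some value $a$, and $x^2+x-a$ is irreducible. Such an $a$ is found by evaluating $\prod_x(y-x^2-x)$ at all elements. Repeating this step gives a large enough extension of degree $O(\log n)$ in $\sO(n)$ operations. Working in it costs only logarithmic factors, and the outputs defined below remain matrices over $F$.

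\section{Preliminary information}

We write $[t]=\{1,\dots,t\}$. A submatrix $A_{IJ}$ keeps its indices and their order, and $\bar J$ is the complement of $J$. The matrix $\iota_J$ consists of the columns of $\Id$ with indices in $J$, so $A_{IJ}=\iota_I^TA\iota_J$.

\subsection{Pivots and surrounding minors}

For every matrix $A$ there is a unique set $E$ of positions, with at most one in each row and column, such that
$$\rk A_{[i][j]}=|E\cap([i]\times[j])|\quad\hbox{for all } i,j$$
(see \cite{DPS}). It is the support of the rank profile matrix, and we call its elements \emph{pivots}. The pivot columns are the columns that are not combinations of earlier columns. They form the \emph{column profile}. The \emph{row profile} is defined in the same way.

Positions are ordered componentwise. A \emph{lower set} is a set of positions that contains, with each position, all smaller ones. For a lower set $\Omega$ let $I$ and $J$ be the rows and columns of the pivots in $\Omega$, and put
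$$X_\Omega=\iota_JA_{IJ}^{-1}\iota_I^T,\qquad A^\Omega=A-AX_\Omega A .$$
Thus $A^\Omega$ is the Schur complement of $A_{IJ}$, padded with zero rows and columns. The next lemma is a form of the product-order pivoting of \cite{DPS}.

\begin{lemma}\label{lem:elim}
The matrix $A_{IJ}$ is invertible, and the set of pivots of $A^\Omega$ is $E\setminus\Omega$. In particular, $A^\Omega$ vanishes on $\Omega$.
\end{lemma}
{\bf Proof.}
Let $(i,j)$ be a minimal pivot. Then $a=a_{ij}$ is the only nonzero element of $A_{[i][j]}$. The matrix $A'=A-a^{-1}A_{*j}A_{i*}$ has zero row $i$ and zero column $j$. We have $A=L'(a\,e_ie_j^T+A')U'$, where $L'$ is $\Id$ with column $i$ replaced by $a^{-1}A_{*j}$, and $U'$ is $\Id$ with row $j$ replaced by $a^{-1}A_{i*}$. These matrices are unit lower and unit upper triangular, so they preserve the ranks of leading submatrices. Hence the pivots of $A'$ are $E\setminus\{(i,j)\}$.

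As long as $\Omega$ contains a pivot, it contains a minimal one, and we repeat the step. Successive eliminations with nonzero pivots show that $A_{IJ}$ is invertible and produce its Schur complement. \qed

\medskip
Number the pivots $(i_1,j_1),\dots,(i_r,j_r)$ so that $i_1<\dots<i_r$, and eliminate them in this order. Each is minimal when its turn comes. Let $\psi_k$ be its value at that moment. Then $det_k=\psi_1\cdots\psi_k$ is the minor of $A$ on the rows $i_1,\dots,i_k$ and the columns $j_1,\dots,j_k$, taken in this order. This is our choice of nested minors; the freedom of choice is pointed out in \cite{LDU}.

Divide the $k$-th pivot column by $\psi_k$ and use it as column $i_k$ of a matrix $L_0$. Divide the $k$-th pivot row by $\psi_k$ and use it as row $j_k$ of a matrix $U_0$. Take the other columns of $L_0$ and rows of $U_0$ from $\Id$. Then $L_0$ and $U_0$ are unit triangular and
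\begin{equation}\label{eq:bruhat}
A=L_0\Psi U_0,\qquad \Psi=\sum_k\psi_k\,e_{i_k}e_{j_k}^T .
\end{equation}
We call $\Psi$ the \emph{Bruhat form} of $A$. Every factorization with unit triangular outer factors and a weighted truncated permutation in the middle has this middle factor. Indeed, its support must be $E$, and an equality $L'\Psi=\Psi'U'$ gives $\Psi_{ij}=\Psi'_{ij}$ at each pivot.

Let $I,J$ be the row and column profiles of $A$. Write $B=A_{IJ}$, and let $L_B,U_B$ be the unit triangular factors (\ref{eq:bruhat}) of $B$. In blocks indexed by $(I,\bar I)$ and by $(J,\bar J)$,
\begin{equation}\label{eq:outer}
L_0=\begin{pmatrix}\Id&0\\A_{\bar IJ}B^{-1}&\Id\end{pmatrix}\begin{pmatrix}L_B&0\\0&\Id\end{pmatrix},\qquad
U_0=\begin{pmatrix}U_B&0\\0&\Id\end{pmatrix}\begin{pmatrix}\Id&B^{-1}A_{I\bar J}\\0&\Id\end{pmatrix}.
\end{equation}

To obtain (\ref{eq:ldu}), multiply column $i_k$ of $L_0$ and row $j_k$ of $U_0$ by $det_k$ for every $k$, call the results $L$ and $U$, and set
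\begin{equation}\label{eq:scale}
D=\sum_k(det_{k-1}det_k)^{-1}e_{i_k}e_{j_k}^T,\qquad M=\widehat D^{-1}L^{-1},\qquad W=U^{-1}\widehat D^{-1}.
\end{equation}
The scaled columns and rows consist of minors that surround $det_{k-1}$, so $L$ and $U$ have elements in $R$. By Cramer's rule, row $i_k$ of $L_0^{-1}$ has common denominator $det_{k-1}$, and the rows outside $I$ have common denominator $det_r$. Hence $M$ has elements in $R$. The same argument applies to $W$.

\subsection{The matrix of a cell}

A \emph{cell} is a product $c=T\times T'$ of two intervals. We associate with it the lower set
$$\Omega(c)=([\max T]\times[\max T'])\setminus c,$$
and we denote by $A_c$ the restriction of $A^{\Omega(c)}$ to $c$.

\begin{lemma}\label{lem:cell}
The set of pivots of $A_c$ is $E\cap c$. If a lower set $\Omega$ contains $\Omega(c)$ and does not meet $c$, then the restriction of $A^\Omega$ to $c$ is $A_c$.
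\end{lemma}
{\bf Proof.}
The first claim follows from Lemma~\ref{lem:elim}, since $A^{\Omega(c)}$ vanishes on $\Omega(c)$.

For the second, pass from $A^{\Omega(c)}$ to $A^\Omega$ one minimal pivot at a time. All intermediate matrices vanish on $\Omega(c)$. A position $(i,j)\in\Omega\setminus\Omega(c)$ satisfies either $i<\min T$ and $j>\max T'$, or $i>\max T$ and $j<\min T'$. In the first case the pivot row is zero in the columns $T'$. In the second case the pivot column is zero in the rows $T$. So the elimination changes nothing in $c$. \qed

\subsection{Shifts and displacement}

\begin{definition}
A \emph{shift} on an ordered index set is a matrix $Q$ given by a strictly increasing partial map $\sigma$ without fixed points: $Qe_j=e_{\sigma(j)}$ if $\sigma(j)$ is defined, and $Qe_j=0$ otherwise. An \emph{operator} is a shift or a diagonal matrix with distinct diagonal elements, called nodes.
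\end{definition}

The index set of a shift splits into maximal chains $j,\sigma(j),\sigma^2(j),\dots$. Each chain is monotone because $\sigma$ is increasing. The number of chains is the \emph{width} of the shift. Diagonal operators have width $0$. The transpose of a shift is a shift with the same chains reversed.

For an index set $J$, the matrix $Q_J=\iota_J^TQ\iota_J$ is an operator of the same kind. We write $w(J)$ for its width. For a shift, this is the number of runs that $J$ forms along the chains. If $T$ is an interval, then
\begin{equation}\label{eq:width}
w(J\cap T)\le w(J),\qquad w(J\setminus J')\le w(J)+w(J').
\end{equation}
The first inequality holds because chains are monotone. The second holds because a run of $J\setminus J'$ starts where a run of $J$ starts or just after a run of $J'$ ends.

From now on each matrix $B$ carries a row operator $P$ and a column operator $Q$. Its \emph{displacement} is $\nabla B=PB-BQ$. A \emph{generator} of length $\gamma$ is a pair of matrices $G,H$ with $\gamma$ columns such that $\nabla B=GH^T$. The inverse carries the operators $(Q,P)$ and the transpose carries $(Q^T,P^T)$. When the inner operators of a product agree,
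\begin{equation}\label{eq:leibniz}
\nabla(BC)=(\nabla B)C+B(\nabla C),\qquad \nabla(B^{-1})=-B^{-1}(\nabla B)B^{-1}.
\end{equation}
We give $\iota_J$ the operators $(Q,Q_J)$, and $\iota_I^T$ the operators $(P_I,P)$. Their displacements have at most $w(J)$ and $w(I)$ nonzero elements. Therefore
\begin{equation}\label{eq:sub}
\rk\nabla B_{IJ}\le\rk\nabla B+w(I)+w(J).
\end{equation}

A matrix is \emph{Cauchy-like} if both operators are diagonal and have no common node. If the nodes are $x_i$ and $y_j$, then $(\nabla B)_{ij}=(x_i-y_j)b_{ij}$.

Let $Q$ be a shift of size $m$ and width $\beta$. Number its indices by $\nu(j)\in\{0,\dots,m-1\}$, one chain after another, so that $\nu(\sigma(j))=\nu(j)+1$. For distinct nodes $z_1,\dots,z_m$ let $V_Q=(z_a^{\nu(j)})_{a,j}$, with operators $({\rm diag}(z_a),Q)$. This is a Vandermonde matrix with permuted columns. Its displacement is zero outside the $\beta$ columns at the ends of the chains. For diagonal $Q$ put $V_Q=\Id$.

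Suppose that $P$ and $Q$ are not two diagonal matrices with a common node. Then the nodes can be chosen so that
$$B^\sharp=V_PBV_Q^{-1}$$
is Cauchy-like. By (\ref{eq:leibniz}), its displacement rank exceeds that of $B$ by at most the sum of the two widths. This transformation does not in general preserve the pivots.

\subsection{Computing with generators}

We use three known facts about matrices with at most $m$ rows and columns. The algorithms behind them are deterministic and work over any field.
\begin{enumerate}
\item[(F1)] Let each of $P,Q$ be a diagonal matrix with distinct nodes or a companion matrix, and let them have no common eigenvalue. Given a generator of $B$ of length at most $\gamma$, one can multiply $B$ or $B^T$ by $\gamma$ vectors in $\sO(\gamma^{\omega-1}m)$ operations, and by one vector in $\sO(\gamma m)$ operations \cite{BJMS}.
\item[(F2)] A generator of length $\gamma$ can be replaced by one of length $\rk\nabla B$ in $O(\gamma^{\omega-1}m)$ operations, by elimination on $G$ and $H$ \cite{Pan}.
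\item[(F3)] A Vandermonde matrix with distinct nodes, its inverse and their transposes can be applied to a vector in $\sO(m)$ operations \cite{Pan}.
\end{enumerate}

We call $B$ \emph{$\gamma$-fast} if its operators have width $O(\gamma)$, we hold a generator of length $O(\gamma)$, and we can multiply by $B$ and $B^T$ within the bounds of (F1). The matrices $V_Q^{\pm1}$, $\iota_J$ and $\iota_J^T$ are $\gamma$-fast when the widths involved are $O(\gamma)$. Transposes, sums and products of a bounded number of $\gamma$-fast matrices are $\gamma$-fast, and (\ref{eq:leibniz}) gives their generators in $\sO(\gamma^{\omega-1}m)$ operations.

The hidden constants grow with each such operation, which cannot be allowed in a recursion. To \emph{reduce} a $\gamma$-fast matrix $B$ means to compute a shortest generator of $B^\sharp$ and to represent $B$ from then on as $V_P^{-1}B^\sharp V_Q$. This takes $\sO(\gamma^{\omega-1}m)$ operations; nodes that avoid the given ones are found by multipoint evaluation. The cost of using a reduced matrix depends only on its size, its displacement rank and the widths of its operators, and not on how it was obtained. A reduced matrix is zero exactly when the stored generator is empty.

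\section{General statement of the problem}

\begin{definition}
Let $1\le\alpha\le n$. An $n\times n$ matrix $A$ with operators $P,Q$ is \emph{$\alpha$-structured} if $\rk\nabla A\le\alpha$, both operators have width at most $\alpha$, and they have no common node when both are diagonal.
\end{definition}

The input consists of $P$, $Q$ and a generator of length at most $\alpha$. If $Q$ is a shift, it also contains the columns of $A$ at the first elements of the chains of $Q$. If $P$ is a shift, it contains the rows of $A$ at the last elements of the chains of $P$.

Such a matrix is $\alpha$-fast. To see this, join the chains of each shift end to start, so that in the numbering $\nu$ it becomes the companion matrix of $x^n-\varphi$. The given rows and columns supply the resulting change of the displacement. For two shifts take $\varphi=0$ and $\varphi=1$. For one shift take $\varphi$ different from the $n$-th powers of the nodes of the other operator. Then (F1) applies.

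Let $Z$ be the shift with $\sigma(j)=j+1$. The classical families are covered by the following operators.
\begin{center}
\begin{tabular}{l@{\qquad}l@{\qquad}l}
\hline
Matrix & $(P,Q)$ & $\alpha$\\
\hline
Toeplitz, Sylvester & $(Z,Z)$ & $O(1)$\\
Hankel & $(Z^T,Z)$ & $2$\\
B\'ezout & $(Z,Z^T)$ & $2$\\
block Toeplitz, blocks $b\times b$ & $(Z^b,Z^b)$ & $2b$\\
block Hankel, blocks $b\times b$ & $((Z^b)^T,Z^b)$ & $2b$\\
Vandermonde & $({\rm diag}(x_i),Z)$ & $1$\\
Cauchy, Loewner & $({\rm diag}(x_i),{\rm diag}(y_j))$ & $\le2$\\
\hline
\end{tabular}
\end{center}
Multiplication by a variable, on a finite set of monomials sorted by a monomial order, is also a shift. So multivariate Hankel matrices are included, with $\alpha$ at most twice the number of chains.

\begin{theorem}\label{th:main}
There is a deterministic algorithm that computes the factorization {\rm(\ref{eq:ldu})} of any $\alpha$-structured $n\times n$ matrix in $\sO(\alpha^{\omega-1}n)$ operations in $F$. It returns the rank, the pivots, the minors $det_k$ and the matrices $\Psi$ and $D$ explicitly. It returns $L,U,M,W$ as products. Each of these four matrices, and its inverse, can be applied to a vector in $\sO(\alpha n)$ operations and written out in $\sO(\alpha^{\omega-2}n^2)$ operations.
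\end{theorem}

For bounded $\alpha$ the cost is optimal up to logarithmic factors. For $\alpha=n$ every matrix is allowed, and the bound becomes $\sO(n^\omega)$.

\section{Dichotomous recursive decomposition design}

We construct three recursions and prove their correctness here. Their costs are estimated in Section 5.

\subsection{Four blocks of a Cauchy-like matrix}

Let $A$ be Cauchy-like, possibly rectangular. Cover it by a square whose side is a power of two, and divide this square recursively into quadrants, ignoring positions outside $A$. The call for a cell $c$ receives $C=A_c$. It returns $E\cap c$ and the matrix $X=\iota_JC_{IJ}^{-1}\iota_I^T$, where $I,J$ are the rows and columns of these pivots. By Lemma~\ref{lem:cell}, this is immediate if $C=0$ or if $c$ is a single position.

Otherwise start with $X=0$ and visit the quadrants $c'=c_{11},c_{21},c_{12},c_{22}$ in turn. Pass to $c'$ the restriction $C'$ of $C-CXC$ to $c'$. Pad the returned matrix $X'$ with zeros and update
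\begin{equation}\label{eq:update}
X\leftarrow X+(\Id-XC)\,X'\,(\Id-CX).
\end{equation}

Formula (\ref{eq:update}) is the usual expression for the inverse of a block matrix through a Schur complement. So $X$ is always the padded inverse on the pivots found so far. Consequently $C-CXC$ is the restriction of $A^\Omega$ to $c$, where $\Omega$ is the union of $\Omega(c)$ and the quadrants already visited. This lower set contains $\Omega(c')$ and does not meet $c'$. Lemma~\ref{lem:cell} gives $C'=A_{c'}$, as required. At the end no pivot is left, so $CXC=C$.

\subsection{The column profile}

Let $B$ have operators $P,Q$ for which $B^\sharp$ is defined. Apply the preceding recursion to $B^\sharp$, obtaining $X$ and the pivot columns $J$. Put
\begin{equation}\label{eq:ginv}
B^-=V_Q^{-1}XV_P,\qquad \Pi=XB^\sharp,\qquad B^\circ=\Pi V_Q .
\end{equation}
Then $BB^-B=B$, so $B^-=B^{-1}$ when $B$ is nonsingular. The matrix $\Pi$ is the projector onto the coordinate subspace $F^J$ along $\ker B^\sharp$. Hence $B^\circ$ is a square matrix with the same kernel as $B$.

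If $Q$ is diagonal, then $B^\sharp=V_PB$, and $J$ is the column profile of $B$.

If $Q$ is a shift, put $\K=\ker B$. For an interval $T$ of column indices define
$$\K_T=\{v_T:\ v\in\K,\ v_j=0\hbox{ for } j>\max T\}.$$
Column $j$ belongs to the profile exactly when $\K_{\{j\}}=0$. Suppose that we have a matrix with kernel $\K_T$. Replace it by its square form (\ref{eq:ginv}) and split it as $(B_1\ B_2)$ along the two halves $T_1,T_2$ of $T$. The space $\K_{T_1}$ consists of the $v$ with $(v,0)\in\K_T$, and $\K_{T_2}$ is the projection of $\K_T$ to $T_2$. Therefore
\begin{equation}\label{eq:children}
\K_{T_1}=\ker B_1,\qquad \K_{T_2}=\ker\,(\Id-B_1B_1^-)B_2 .
\end{equation}
This gives a recursion with two calls for the column profile.

\subsection{Two blocks of a general structured matrix}

Let $I_t$ and $J_t$ be the rows and columns of the pivots of $A$ that lie in its first $t$ rows. They are the row and column profiles of $A_{[t][n]}$. For $s<t$ let $S_{s,t}$ be the Schur complement of $A_{I_sJ_s}$ in $A_{I_tJ_t}$. It is nonsingular, with rows $I_t\setminus I_s$ and columns $J_t\setminus J_s$. The recursion starts from $S_{0,n}=A_{IJ}$.

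Let $S=S_{s,t}$, and choose $u$ so that $I_u\setminus I_s$ is the upper half of its rows. Apply Lemma~\ref{lem:elim} with $\Omega=[s]\times[n]$. The first $u$ rows of $A^\Omega$ have row profile $I_u\setminus I_s$ and column profile $J_u\setminus J_s$. The upper half of $S$ is obtained from these rows by deleting some rows and columns outside the two profiles. So its column profile is $J_u\setminus J_s$, and this set can be computed from $S$ alone.

Divide the rows of $S$ into the two halves, and its columns into $J_u\setminus J_s$ and $J_t\setminus J_u$. Then
\begin{equation}\label{eq:schur}
S_{11}=S_{s,u},\qquad S'=S_{22}-S_{21}S_{11}^{-1}S_{12}=S_{u,t}.
\end{equation}
Eliminating the pivots of $S_{11}$ and then those of $S'$ is elimination in the order of rows. Hence the unit triangular factors satisfy, in these blocks,
\begin{equation}\label{eq:factors}
L_S=\begin{pmatrix}\Id&0\\S_{21}S_{11}^{-1}&\Id\end{pmatrix}\!\begin{pmatrix}L_{S_{11}}&0\\0&L_{S'}\end{pmatrix},\quad
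U_S=\begin{pmatrix}U_{S_{11}}&0\\0&U_{S'}\end{pmatrix}\!\begin{pmatrix}\Id&S_{11}^{-1}S_{12}\\0&\Id\end{pmatrix}.
\end{equation}
The $k$-th leaf of the recursion is the matrix $[\psi_k]$, with row $i_k$ and column $j_k$.

\section{Algorithm of LDU-decomposition}

Every matrix that is passed to a call or returned by one is reduced.

\medskip
\noindent $(E,X)={\bf Cauchy}(C,c)$.

{\bf (1)} If $C=0$, return $(\emptyset,0)$.

{\bf (2)} If $c$ is one position and $C=[a]$, return $(c,[a^{-1}])$.

{\bf (3)} Set $E=\emptyset$ and $X=0$. For $c'=c_{11},c_{21},c_{12},c_{22}$:

\qquad (3.1) $(E',X')={\bf Cauchy}((C-CXC)|_{c'},\,c')$;

\qquad (3.2) add $E'$ to $E$ and update $X$ by (\ref{eq:update}).

\medskip
\noindent $J={\bf Profile}(B)$.

{\bf (1)} If the column operator is diagonal, return the pivot columns of $B^\sharp$.

{\bf (2)} If $B$ has one column $j$, return $\{j\}$ when $B\ne0$ and $\emptyset$ otherwise.

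{\bf (3)} Compute $B^\circ$ by (\ref{eq:ginv}), reduce it, and split it as $(B_1\ B_2)$.

\qquad Return ${\bf Profile}(B_1)\cup{\bf Profile}((\Id-B_1B_1^-)B_2)$.

\medskip
\noindent ${\bf Split}(S)$.

{\bf (1)} If $S$ has one element, record its position and value.

{\bf (2)} Otherwise apply ${\bf Profile}$ to the upper half of $S$ and form the four blocks.

\qquad (2.1) Compute $S_{11}^{-1}$ by (\ref{eq:ginv}) and $S'$ by (\ref{eq:schur}). Store $S_{21}$, $S_{11}^{-1}$, $S_{12}$.

\qquad (2.2) Call ${\bf Split}(S_{11})$ and ${\bf Split}(S')$.

\medskip
\noindent $(L,D,U,M,W)={\bf LDU}(A)$.

{\bf (1)} Set $I={\bf Profile}(A^T)$ and $J={\bf Profile}(A)$.

{\bf (2)} If $I\ne\emptyset$, store $A_{IJ}^{-1}$ and call ${\bf Split}(A_{IJ})$.

{\bf (3)} Form $\Psi$ and $det_k=\psi_1\cdots\psi_k$. Return the factors (\ref{eq:outer}), (\ref{eq:scale}), (\ref{eq:factors}).

\subsection{Auxiliary theorems}

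The first theorem controls the four-block recursion.

\begin{theorem}\label{th:share}
Let $A$ be Cauchy-like. Let $c_1,\dots,c_s$ be cells, each strictly below and strictly to the left of the preceding one. Then
$$\sum_{k=1}^s\rk\nabla A_{c_k}\le\rk\nabla A .$$
\end{theorem}
{\bf Proof.}
Write $c_k=T_k\times T'_k$. The lower set $\Omega=\bigcup_k\Omega(c_k)$ meets none of the cells. By Lemma~\ref{lem:cell}, every $A_{c_k}$ is a block of the single matrix $A^\Omega$.

The matrices $\iota_J$ and $\iota_I^T$ have zero displacement, because the operators are diagonal. So (\ref{eq:leibniz}) gives $\nabla X_\Omega=-X_\Omega(\nabla A)X_\Omega$, and then
$$\nabla A^\Omega=(\Id-AX_\Omega)(\nabla A)(\Id-X_\Omega A).$$
Hence $\rk\nabla A^\Omega\le\rk\nabla A$.

The displacement acts elementwise, so $\nabla A^\Omega$ vanishes on $\Omega$ by Lemma~\ref{lem:elim}. For $k<l$ the block $T_k\times T'_l$ lies in $\Omega(c_l)$. Thus the blocks $T_k\times T'_l$ of $\nabla A^\Omega$, for $1\le k,l\le s$, form a block triangular matrix with diagonal blocks $\nabla A_{c_k}$. Its rank is at least the sum of their ranks. \qed

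\begin{lemma}\label{lem:cauchy}
On a reduced Cauchy-like matrix of displacement rank at most $\gamma$, with at most $m$ rows and columns, ${\bf Cauchy}$ takes $\sO(\gamma^{\omega-1}m)$ operations.
\end{lemma}
{\bf Proof.}
Consider a cell $c$ of side $h$ and put $\gamma_c=\rk\nabla A_c$. If $\gamma_c=0$, the call stops at once and we charge it to its parent.

Otherwise, Theorem~\ref{th:share} applied to $A_c$ and one quadrant shows that each $C'$ has displacement rank at most $\gamma_c$. The same holds for $X'$, since $\nabla X'=-X'(\nabla C')X'$. The call therefore performs a bounded number of operations on $\gamma_c$-fast matrices. Its own cost is $\sO(\gamma_c^{\omega-1}h)$.

The cells of side $h$ lie on $O(m/h)$ antidiagonals. On each of them Theorem~\ref{th:share} gives $\sum\gamma_c\le\gamma$, and so $\sum\gamma_c^{\omega-1}\le\gamma^{\omega-1}$. One level of the recursion thus costs $\sO(\gamma^{\omega-1}m)$, and there are $O(\log m)$ levels. \qed

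\medskip
It follows that for a $\gamma$-fast matrix $B$ the matrices (\ref{eq:ginv}) are $\gamma$-fast and are obtained in $\sO(\gamma^{\omega-1}m)$ operations.

The second theorem controls the selection of columns. The \emph{defect} $\df_Q\K$ of a subspace $\K$ is the codimension in $\K$ of $\K'=\{v\in\K:Qv\in\K\}$.

\begin{theorem}\label{th:runs}
Let the column operator $Q$ of $B$ be a shift of width $\beta$. Put $\K=\ker B$ and $\delta=\df_Q\K$. Then $\delta\le\rk\nabla B$, and:
\begin{enumerate}
\item[(a)] the column profile $J$ of $B$ satisfies $w(J)\le\delta+\beta$;
\item[(b)] $\df_{Q_T}\K_T\le\delta+2\beta$ for every interval $T$;
\item[(c)] $\rk\nabla B^\circ\le\delta+2\beta$.
\end{enumerate}
\end{theorem}
{\bf Proof.}
For $v\in\K$ we have $BQv=-(\nabla B)v$. This gives the bound on $\delta$.

(a) Call the last nonzero coordinate of a vector its leading position. A subspace of dimension $d$ has exactly $d$ leading positions, and those of $\K$ form $\bar J$. So all but $\delta$ elements of $\bar J$ are leading positions of $\K'$.

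Let $v\in\K'$ have leading position $j$, and let $\sigma(j)$ be defined. Since $\sigma$ is increasing, the vector $Qv\in\K$ has leading position $\sigma(j)$. Hence $\sigma(j)\in\bar J$. It follows that at most $\delta$ indices $j\in\bar J$ have $\sigma(j)\in J$. Every run of $J$ starts at such a $\sigma(j)$ or at the start of one of the $\beta$ chains.

(b) Divide the indices into three parts: before $T$, in $T$, and after $T$. Chains are monotone, so there are at most $2\beta$ indices $j$ for which $j$ and $\sigma(j)$ lie in different parts. Consider the vectors $v\in\K$ that vanish after $T$. Require in addition that $v_j=0$ at these indices and that $Qv\in\K$. This is at most $\delta+2\beta$ linear conditions. Under them $Qv$ vanishes after $T$ and $(Qv)_T=Q_Tv_T$. So $Q_Tv_T\in\K_T$.

(c) Let $\Lambda$ be the row operator of $V_Q$. If $v\in\K'$ and $(\nabla V_Q)v=0$, then $\Lambda V_Qv=V_QQv\in V_Q\K$. Thus $\ker\Pi=V_Q\K$ has defect at most $\delta+\beta$ under $\Lambda$.

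The displacement $\Lambda\Pi-\Pi\Lambda$ vanishes on the image of $\Pi$, which is a coordinate subspace. On $\ker\Pi$ it equals $-\Pi\Lambda$, and its rank there is the defect of $\ker\Pi$. So $\rk\nabla\Pi\le\delta+\beta$. Now apply (\ref{eq:leibniz}) to $B^\circ=\Pi V_Q$. \qed

\begin{lemma}\label{lem:profile}
On a $\gamma$-fast matrix $B$ with at most $m$ rows and columns, for which $B^\sharp$ is defined, ${\bf Profile}$ takes $\sO(\gamma^{\omega-1}m)$ operations.
\end{lemma}
{\bf Proof.}
For a diagonal column operator this is Lemma~\ref{lem:cauchy}. Let the operator be a shift of width $\beta$.

By (\ref{eq:children}), the call for an interval $T$ receives a matrix with kernel $\K_T$. Its column operator has width at most $\beta$. By parts (b) and (c) of Theorem~\ref{th:runs}, its square form has displacement rank at most $\rk\nabla B+4\beta$. This bound is $O(\gamma)$ and does not depend on the depth.

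The two matrices passed down have $|T|$ rows. They are obtained from the reduced square form by one call of ${\bf Cauchy}$ and a bounded number of sums and products. So they are $\gamma$-fast with constants independent of the depth. Every call except the first therefore costs $\sO(\gamma^{\omega-1}|T|)$ apart from its recursive calls, and the first costs $\sO(\gamma^{\omega-1}m)$. The intervals of one level are disjoint, which gives the claim. \qed

\medskip
\noindent{\bf Proof of Theorem~\ref{th:main}.}
Correctness was shown in Sections 2.1 and 4. We bound the widths and displacement ranks that occur in ${\bf Split}$.

Theorem~\ref{th:runs}(a) for $A^T$ gives $w(I)\le2\alpha$. By (\ref{eq:width}) and (\ref{eq:sub}), the first $t$ rows of $A$ have displacement rank at most $2\alpha$, so the same theorem gives $w(J_t)\le3\alpha$. For diagonal operators these widths are zero. By (\ref{eq:width}), for all $s<t$,
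$$w(I_t\setminus I_s)\le2\alpha,\qquad w(J_t\setminus J_s)\le6\alpha .$$
Put $I'=I_t\setminus I_s$ and $J'=J_t\setminus J_s$. Then
$$S_{s,t}=A_{I'J'}-A_{I'J_s}A_{I_sJ_s}^{-1}A_{I_sJ'} .$$
By (\ref{eq:sub}), each of the four submatrices has displacement rank at most $9\alpha$. By (\ref{eq:leibniz}), $\rk\nabla S_{s,t}\le36\alpha$.

Thus every argument of ${\bf Split}$, once reduced, is $\alpha$-fast with absolute constants, and its blocks are selected by sets of width $O(\alpha)$. By Lemmas~\ref{lem:cauchy} and \ref{lem:profile}, a call on a matrix of size $m$ costs $\sO(\alpha^{\omega-1}m)$ apart from its recursive calls. There are $O(\log n)$ levels, and the sizes on one level sum to at most $n$. The remaining steps of ${\bf LDU}$ are within the same bound.

By (\ref{eq:outer}) and (\ref{eq:factors}), $L_0$ and $U_0$ are products of $O(\log n)$ factors. Up to the order of indices, each factor is a direct sum of $2\times2$ block triangular matrices with identity diagonal blocks. The off-diagonal blocks are products of stored matrices and submatrices of $A$. Changing their signs inverts the factor. So each factor and its inverse can be applied to one vector in $\sO(\alpha n)$ operations, and to $\alpha$ vectors in $\sO(\alpha^{\omega-1}n)$ operations.

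The matrices $L,U,M,W$ differ from $L_0^{\pm1}$ and $U_0^{\pm1}$ by explicit weighted permutations. Applying them to the columns of $\Id$, $\alpha$ at a time, gives the last claim. \qed

\section{Consequences}

\begin{corollary}
Let $A$ be $\alpha$-structured. All its leading principal minors can be computed deterministically in $\sO(\alpha^{\omega-1}n)$ operations. After that, a linear system whose matrix is any leading submatrix $A_{[i][j]}$ can be solved, or shown to be inconsistent, in $\sO(\alpha n)$ operations.
\end{corollary}
{\bf Proof.}
We have $A_{[i][j]}=(L_0)_{[i][i]}\Psi_{[i][j]}(U_0)_{[j][j]}$. The inverse of a leading block of a triangular matrix is the leading block of its inverse. This reduces the system to one with matrix $\Psi_{[i][j]}$.

The same equality gives $\det A_{[k][k]}=\det\Psi_{[k][k]}$. This minor is nonzero exactly when $[k]\times[k]$ contains $k$ pivots. The ratio of two consecutive nonzero minors is the determinant of a diagonal block of $\Psi$, and these blocks are disjoint. \qed

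\medskip
For Hankel and Toeplitz forms with vanishing minors, the signature is given by the rules of Frobenius and Iohvidov \cite{Ioh}. The Bruhat form gives a rule for all Hermitian matrices; for dense symmetric matrices compare \cite{DP}.

\begin{corollary}
Let $A$ be an $\alpha$-structured real symmetric or complex Hermitian matrix. The inertias of all its leading principal submatrices can be computed in $\sO(\alpha^{\omega-1}n)$ exact arithmetic operations and sign tests.
\end{corollary}
{\bf Proof.}
Uniqueness of the Bruhat form gives $\Psi^*=\Psi$. Put $N=L_0^{-1}U_0^*$. The matrix $L_0^{-1}A(L_0^*)^{-1}=\Psi N^*$ is Hermitian, so $\Psi N^*=N\Psi$. Since $N$ is unit lower triangular, the binomial series gives a unit lower triangular square root $N_1$ that is a polynomial in $N$ with rational coefficients. Then $N_1\Psi=\Psi N_1^*$, and
$$A=(L_0N_1)\Psi(L_0N_1)^* .$$
So $A_{[k][k]}$ is congruent to $\Psi_{[k][k]}$. Each diagonal pivot in $[k]\times[k]$ contributes its sign. Each pair of off-diagonal pivots there contributes one plus and one minus. \qed

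\begin{corollary}
The Bruhat form of the sum of given $n\times n$ Toeplitz and Hankel matrices can be computed deterministically in $\sO(n)$ operations.
\end{corollary}
{\bf Proof.}
Let $A$ be the sum and $Y=Z+Z^T$. Then $YA-AY$ is supported on two rows and two columns. The matrix $K=(e_1,Ye_1,\dots,Y^{n-1}e_1)$ is unit upper triangular, and $YK-KZ$ is zero outside its last column. So $K^TAK$ has the same Bruhat form as $A$ and displacement rank at most $6$ for $(Z^T,Z)$. Its input data are obtained from a bounded number of products of $A$, $K$ and their transposes by vectors.

The matrix $K$ sends the coefficients of a polynomial $f$ to the coefficients of $z,\dots,z^n$ in $(z-z^{-1})f(z+z^{-1})$. Splitting $f$ in halves computes them in $\sO(n)$ operations. The transposition principle gives the same cost for $K^T$. \qed

\medskip
Chinese remaindering, as suggested in \cite{LDU}, gives a bound in bit operations.

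\begin{corollary}
Let $A$ be $\alpha$-structured for two shifts, with input data consisting of integers of at most $b$ bits. A Las Vegas algorithm computes the pivots and the matrix $D$ over $\mathbb Q$ in an expected number of $\sO(\alpha^{\omega-1}n^2b)$ bit operations.
\end{corollary}
{\bf Proof.}
The recurrence $Ae_{\sigma(j)}=PAe_j-GH^Te_j$ shows that the elements of $A$ have $O(b+\log n)$ bits. So all minors are less than $2^{N-1}$ in absolute value, for some $N=O(n(b+\log n))$. At most $nN$ primes divide $det_1\cdots det_r$. Modulo any other prime the pivots are unchanged, by (\ref{eq:ldu}).

Choose $N$ distinct primes at random from a set of at least $2nN^2$ primes of $O(\log(nb))$ bits. Apply Theorem~\ref{th:main} modulo each. With probability at least $1/2$ all the pivot sets agree; otherwise repeat. If they agree, they are correct, because a nonzero minor cannot be divisible by all $N$ primes. Fast modular reduction and Chinese remaindering give the $det_k$ within the stated bound. \qed

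\medskip
The matrix $D$ can occupy $\Omega(n^2b)$ bits, already for a scalar matrix $A$. For bounded $\alpha$ this cost is therefore softly optimal.

Theorem~\ref{th:share} also determines which rank profile matrices are possible in the Cauchy-like case.

\begin{corollary}
Fix distinct nodes $x_1,\dots,x_n,y_1,\dots,y_n$. Let $E$ be a set of positions with at most one in each row and column. The least displacement rank of a matrix with pivot set $E$ equals the largest number of pairwise incomparable elements of $E$.
\end{corollary}
{\bf Proof.}
The lower bound is Theorem~\ref{th:share} for cells that are single pivots. For the upper bound, use Dilworth's theorem to split $E$ into that number of totally ordered subsets. For each subset, put $1/(x_i-y_j)$ at all intersections of its rows and columns. Put zeros elsewhere. Each block has displacement rank one. All its minors are nonzero, so its pivots are the given subset. Different blocks share no row or column, so the ranks of their leading submatrices add. \qed

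\section*{Example}

The first two leading principal minors of the following Toeplitz matrix vanish. Its factorization $A=LDU$ is
$$\begin{pmatrix}0&2&1&3\\0&0&2&1\\3&0&0&2\\1&3&0&0\end{pmatrix}=
\begin{pmatrix}2&0&0&0\\0&4&0&0\\0&0&12&0\\3&-3&4&-53\end{pmatrix}
\begin{pmatrix}0&\frac12&0&0\\0&0&\frac18&0\\\frac1{48}&0&0&0\\0&0&0&\frac{-1}{636}\end{pmatrix}
\begin{pmatrix}12&0&0&8\\0&2&1&3\\0&0&4&2\\0&0&0&-53\end{pmatrix}.$$
The upper half has column profile $\{2,3\}$. The first call of ${\bf Split}$ produces
$$S_{11}=\begin{pmatrix}2&1\\0&2\end{pmatrix},\qquad S'=\begin{pmatrix}3&2\\1&-15/4\end{pmatrix},$$
where $S'$ has rows $\{3,4\}$ and columns $\{1,4\}$. The leaves give the pivots $(1,2)$, $(2,3)$, $(3,1)$, $(4,4)$, with values $2$, $2$, $3$, $-53/12$. The nested minors are $2$, $4$, $12$, $-53$.

\section*{Conclusion}

For $\alpha$-structured matrices, the LDU factorization with its triangular factors in product form can be computed within the best known bound for solving one linear system, up to logarithmic factors. Neither randomization nor nonzero leading minors are needed.

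It is observed in \cite{LDU} that the upper right and lower left blocks can be decomposed simultaneously. Theorem~\ref{th:share} draws a further consequence from this independence. All blocks on an antidiagonal occur in one Schur complement, so for a Cauchy-like matrix their displacement ranks add up to at most that of the input.

Theorem~\ref{th:main} counts exact field operations and says nothing about rounding errors or parallel depth. It does not cover repeated nodes or general banded operators. For these the pivot columns may form many runs, and a replacement for Theorem~\ref{th:runs}(a) would be needed.

\end{document}
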